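# Graph Surgery Is Sound and Complete for Approximate Minimax Prediction, with the Optimal Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph surgery algorithm of Subbaswamy, Schulam and Saria returns a predictor that is invariant to specified mechanism shifts, and it is complete relative to a family of interventional distributions. Neither property limits the predictor's error. We prove a soundness and completeness theorem for worst-case squared error that is relative to all estimators. It covers every selection diagram over finite variables, including those with hidden confounding or a shifting target.

One polynomial-time graphical test separates two cases. If the test fails, no estimator comes within any factor of the minimax risk. If it succeeds, a new stable estimator comes within a factor $c_k$, where $k$ counts the joint states of a graphically defined set of shifting variables. No estimator improves on $c_k$ uniformly over diagrams. We have $c_1=1$ and $c_k=(1+\sqrt{k-1})^2/4$ for $k\ge 11$. We also find the sharp factor for the original surgery predictor, and we characterize the diagrams in which it is exactly minimax.

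## 1 INTRODUCTION

A predictive model is usually trained at a few sites and then used at many others. If the developer knows which parts of the data generating process may differ between sites, the model can be built to ignore those parts. Before deploying it, the developer also needs to know how its worst-case error compares with the best possible.

Consider the diagnosis problem of Subbaswamy et al. (2019). A condition $T$ and a drug $A$ both affect a symptom $C$. An unrecorded risk factor affects both the condition and the prescription, and each hospital has its own prescribing policy:

$$T\to C\leftarrow A,\qquad T\leftrightarrow A,\qquad A\text{ mutable.}\tag{1}$$

Graph surgery predicts from $P(T\mid C,do(A))\propto P(T)P(C\mid T,A)$, which is the same at every hospital. Its error is not the same at every hospital. A policy that responds to the hidden risk factor may give each patient the drug under which the symptom is most misleading.

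The theorems of Subbaswamy et al. leave this error uncontrolled. Their soundness theorem says that the output is stable. Their completeness theorem says that when the algorithm fails, no other *surgery* estimator is available. Their conditions for minimax optimality do not cover (1).

We strengthen both theorems by using a demanding benchmark: the smallest worst-case risk of any predictor, including those chosen with full knowledge of the hidden variables' mechanisms.

**Contributions:** We give an algorithm with three properties.

- Its output is stable and within a factor $c_k$ of the benchmark (Theorem 1).
- When it fails, every estimator, stable or not, can be arbitrarily far from the benchmark (Theorem 2).
- For every $k$, no estimator achieves a smaller factor, already on diagram (1) (Theorem 3).

The original surgery predictor has the larger sharp factor $(1+\sqrt k)^2/4$ (Theorem 4). It is minimax in all models exactly when it reduces to feature selection (Theorem 5). This shows that the sufficient condition in Theorem 3 of Subbaswamy et al. is also necessary, and that their Theorem 4 is false.

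## 2 RELATED WORK

Selection diagrams (Pearl and Bareinboim, 2011) record which mechanisms may vary. Subbaswamy et al. (2019) search exponentially many interventional queries in such a diagram and choose among them by source validation loss. Lee et al. (2023) find an invariant predictor of this kind in polynomial time whenever one exists. These results concern existence and give no bound on worst-case risk.

A second line of work gives *sufficient conditions for exact minimax optimality* (Rojas-Carulla et al., 2018; Christiansen et al., 2022; Subbaswamy et al., 2022). The closest results are those of Liu et al. (2023) and Kühne et al. (2026). For graphs without hidden variables and with a stable target, Liu et al. give a graphical condition under which the full surgery predictor is optimal. They also give an example outside that condition where it loses to a constant. Puli et al. (2022) observe a similar failure for randomized nuisance variables. Kühne et al. give conditions under which stable-blanket predictors are worst-case optimal, extend them to hidden variables, and show by example that they cannot in general be dropped.

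Our case $k=1$ reduces to the condition of Liu et al. in their setting, and the sufficiency half of Theorem 5 belongs to this line. To our knowledge, the bounds for $k>1$, their optimality, and the converses for all diagrams are new.

*Partial identification* methods (Jalaldoust et al., 2024; Kostin et al., 2024) minimize the worst risk over all models compatible with the data. Our benchmark is the minimax risk of the true model, which can be much smaller. Our lower bounds apply to these methods too.

We borrow two proof ideas. The comparison with an environment in which dependence has been removed comes from Rojas-Carulla et al. (2018) and Christiansen et al. (2022). The proof of Theorem 2 adapts the parity construction on hedges of Shpitser and Pearl (2006). Their two models need only disagree on a causal effect. Ours must also each admit a predictor that is almost perfect in every environment.

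## 3 METHODS

Section 3.1 fixes the setting, Section 3.2 constructs the estimator, and Section 3.3 states its guarantees.

### 3.1 Preliminaries

**Notation:** A *diagram* consists of an acyclic directed mixed graph $\mathcal G$ on observed variables $\mathbf O$, a set $\mathbf M\subseteq\mathbf O$ of *mutable* variables (the children of the selection variables), and a target $T\in\mathbf O$. We allow $T\in\mathbf M$. The features are $\mathbf X=\mathbf O\setminus\{T\}$. We write $\mathcal G_{\mathbf C}$ for an induced subgraph and $an(\mathbf C)$ for $\mathbf C$ together with its ancestors. A *c-component* is a maximal set connected by bidirected edges.

**Models and Environments:** A *model* gives each observed variable a finite state space, that of $T$ being a set of reals. It has independent hidden variables $\mathbf U$, and any two children of a hidden variable are joined by a bidirected edge. Each $V\in\mathbf O$ has a mechanism $P(v\mid pa(v),\mathbf u_V)$, where $\mathbf U_V$ are its hidden parents. We assume that the resulting *training distribution* $P(\mathbf O)$ is strictly positive.

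An *environment* $\sigma$ replaces the mechanisms of $\mathbf M$ by arbitrary mechanisms with the same arguments, giving a distribution $P_\sigma$. For a real-valued predictor $f$, put

$$R_\sigma(f)=\mathbb E_\sigma[(T-f(\mathbf X))^2],\qquad \overline R(f)=\sup_\sigma R_\sigma(f),\qquad R^*=\inf_f\overline R(f).$$

This is the minimax problem of Subbaswamy et al. (2019, Section 4.2), on finite state spaces.

**Definition 1 (Estimator).** An *estimator* for a diagram is any map from training distributions to predictors. It is *stable* if, in each model, it returns the same predictor on all strictly positive $P_\sigma$.

**Interventional Distributions:** For $\mathbf C\subseteq\mathbf O$, the distribution of $\mathbf C$ when all other observed variables are held fixed is

$$Q[\mathbf C]=\sum_{\mathbf u}P(\mathbf u)\prod_{V\in\mathbf C}P(v\mid pa(v),\mathbf u_V).$$

Note that $Q[\mathbf C]\ge P>0$. If $\mathbf C$ and $\mathbf C'$ are disjoint and no bidirected edge joins them, then $Q[\mathbf C\cup\mathbf C']=Q[\mathbf C]\,Q[\mathbf C']$.

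Let $\mathbf D$ be connected by bidirected edges. Starting from $\mathbf F=\mathbf O$, alternately replace $\mathbf F$ by $an_{\mathcal G_{\mathbf F}}(\mathbf D)$ and by the c-component of $\mathcal G_{\mathbf F}$ containing $\mathbf D$. Call the limit $cl(\mathbf D)$. It is found in polynomial time, and $Q[cl(\mathbf D)]$ is computable from $P$ (Appendix A).

### 3.2 The Centered Surgery Estimator

Let $\mathbf K$ be the union of the c-components of $\mathcal G_{\mathbf O\setminus\mathbf M}$ that contain $T$ or a child of $T$. The *surgery distribution* and *surgery mean* are

$$s(t\mid\mathbf x)=\frac{Q[\mathbf K](t,\mathbf x)}{\sum_{t'}Q[\mathbf K](t',\mathbf x)},\qquad f_s(\mathbf x)=\sum_t t\,s(t\mid\mathbf x).$$

The other factors of $Q[\mathbf O\setminus\mathbf M]$ do not involve $t$. So for $T\notin\mathbf M$ we have $s=P(T\mid\mathbf X\setminus\mathbf M,do(\mathbf M))$, and $f_s$ is the predictor analyzed by Subbaswamy et al. For $T\in\mathbf M$, $s$ is the normalized likelihood that they use under target shift.

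Only some of the mutable variables affect our bounds.

**Definition 2 (Exposed variables).** Let $\mathbf A=an(\mathbf K\cup\{T\})$. A variable in $\mathbf M\cap\mathbf A$ is *exposed* if it is $T$, is a child of $T$, or has a bidirected edge to $\mathbf K$. Let $\mathbf E$ be the set of exposed variables and $k$ its number of joint states, with $k=1$ if $\mathbf E=\emptyset$.

**Lemma 1.** *For every environment $\sigma$ there are environments $\sigma'$ and $\sigma^\circ$ such that*

1. *$\mathbf A$ has the same law under $\sigma$ and $\sigma'$;*
2. *$P_{\sigma'}\le kP_{\sigma^\circ}$ pointwise;*
3. *$P_{\sigma^\circ}(t\mid\mathbf x)=s(t\mid\mathbf x)$ whenever $P_{\sigma^\circ}(\mathbf x)>0$.*

*Proof.* Obtain $\sigma'$ from $\sigma$ by making the mechanisms of $\mathbf M\setminus\mathbf A$ uniform. Obtain $\sigma^\circ$ by also making those of $\mathbf E$ uniform. Claim 1 holds because $\mathbf A$ contains its ancestors. Claim 2 holds because the product of the mechanisms of $\mathbf E$ is at most $1$ in $\sigma'$ and equals $1/k$ in $\sigma^\circ$.

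Let $\mathbf B$ be the variables outside $\mathbf K$ that were not made uniform. By the definitions of $\mathbf K$ and $\mathbf E$, none of them is $T$, is a child of $T$, or has a bidirected edge to $\mathbf K$. Hence $P_{\sigma^\circ}\propto Q[\mathbf K]\,Q_\sigma[\mathbf B]$, and the last factor does not involve $t$. This gives claim 3. ∎

Thus a shift reweights $s(\cdot\mid\mathbf x)$ in an unknown way. We summarize $s$ by a point that is good under every reweighting.

**Definition 3 (Center).** Let $Y$ have a finitely supported law $\nu$ on $\mathbb R$, and let $\alpha,\beta\ge0$. A number $v$ is an *$(\alpha,\beta)$-center* of $\nu$ if, for all $w:\mathbb R\to[0,1]$ and $z\in\mathbb R$,

$$\mathbb E[w(Y)(Y-v)^2]\le\alpha\,\mathbb E[w(Y)(Y-z)^2]+\beta\,\mathbb E[(1-w(Y))(Y-z)^2].\tag{2}$$

The pair $(\alpha,\beta)$ is *feasible* if every such $\nu$ has a center. Define

$$c_k=\min\{\alpha+(k-1)\beta:(\alpha,\beta)\text{ feasible}\}.$$

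The centers of $\nu$ form a compact interval. Optimizing over $w$ shows that $v$ is a center exactly when $\mathbb E\min\{\alpha(Y-z)^2-(Y-v)^2,\ \beta(Y-z)^2\}\ge0$ for all $z$.

**Lemma 2.** *The minimum defining $c_k$ is attained at a pair with $\alpha_k\ge\beta_k$. Moreover $c_1=1$,*

$$\frac{k+2}{3}\le c_k\le\frac{k+2}{3}+\frac1{60}\quad(2\le k\le10),\qquad c_k=\frac{(1+\sqrt{k-1})^2}{4}\quad(k\ge11).$$

*For $k\ge11$ one can take $\alpha_k=(1+\sqrt{k-1})/4$ and $\beta_k=\alpha_k/\sqrt{k-1}$.*

> **Algorithm 1: Centered Surgery Estimator**
>
> **Input:** diagram $(\mathcal G,\mathbf M,T)$ and training distribution $P$.
>
> 1. Compute $\mathbf K$, $\mathbf E$ and $k$.
> 2. If some c-component $\mathbf D$ of $\mathcal G_{\mathbf K}$ has $cl(\mathbf D)\neq\mathbf D$, return `FAIL`.
> 3. Compute $Q[\mathbf K]=\prod_{\mathbf D}Q[\mathbf D]$ from $P$ and normalize it to obtain $s$.
> 4. Return $\hat f$, where $\hat f(\mathbf x)$ is the midpoint of the interval of $(\alpha_k,\beta_k)$-centers of $s(\cdot\mid\mathbf x)$.

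The algorithm needs no search over conditioning sets and no validation data. Whether it fails depends only on the diagram.

### 3.3 Soundness and Completeness

Appendix B contains the proofs of Lemma 2 and of the theorems.

**Theorem 1 (Soundness).** *If Algorithm 1 does not fail, it is a stable estimator, and in every model*

$$\overline R(\hat f)\le c_k\,R^*.$$

**Theorem 2 (Completeness).** *Suppose Algorithm 1 fails, and let $\varepsilon>0$. There are two models, with all observed variables in $\{0,1,2\}$ and the same training distribution, such that $R^*\le\varepsilon$ in both, while every predictor $f$ has $\overline R(f)\ge1/7$ in at least one.*

**Theorem 3 (Optimality).** *Let $k\ge2$ and $c<c_k$. Diagram (1) has finitely many models, with $k$ states for $A$ and a common training distribution, such that every predictor $f$ has $\overline R(f)>cR^*$ in at least one.*

An estimator cannot distinguish models with the same training distribution, so Theorems 2 and 3 constrain all estimators. For $T\notin\mathbf M$, the algorithm of Subbaswamy et al. tries $s$ among its queries. Theorem 2 therefore applies whenever their algorithm fails on such a diagram.

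**Corollary 1.** *For any diagram the following are equivalent:*

- *(a) Algorithm 1 does not fail.*
- *(b) $s$ is identifiable from $P$.*
- *(c) Some stable estimator has worst-case risk at most $c_kR^*$ in every model.*
- *(d) Some estimator has worst-case risk at most $cR^*$ in every model, for a finite $c$ depending only on the diagram and the observed state spaces.*

*Proof.* Step 3 of the algorithm gives (a)⇒(b). The proof of Theorem 1 uses only that $s$ is known, which gives (b)⇒(c). Clearly (c)⇒(d), and Theorem 2 gives (d)⇒(a). ∎

The training distributions in Theorem 2 necessarily have small cells. If $P\ge\delta$ everywhere, then $P_\sigma\le P/\delta$, and ordinary regression is within a factor $1/\delta$ of $R^*$. The factor in Theorem 1 has no such dependence.

## 4 CONNECTIONS WITH EXISTING APPROACHES

We now apply the same benchmark to the surgery mean and to graph pruning, which predicts from an invariant conditional $P(T\mid\mathbf W)$.

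### 4.1 Relationship with the Surgery Mean

**Theorem 4.** *In every model of every diagram,*

$$\overline R(f_s)\le\frac{(1+\sqrt k)^2}{4}\,R^*.$$

*For every $k$, this constant cannot be lowered on diagram (1).*

By Lemma 2, this constant exceeds $c_k$ for every $k\ge2$, and the ratio of the two tends to $1$. The surgery distribution thus contains enough information to attain the optimal factor, while its mean attains it only asymptotically.

### 4.2 Relationship with Graph Pruning

**Theorem 5.** *For any diagram the following are equivalent:*

- *(a) $\mathbf E=\emptyset$.*
- *(b) There is $\mathbf W\subseteq\mathbf X$ with $s(t\mid\mathbf x)=P(t\mid\mathbf w)$ in every model.*
- *(c) $\overline R(f_s)=R^*$ in every model.*

*If $\mathbf E\ne\emptyset$, then in some model $\overline R(f_s)$ is more than $1.08$ times the worst-case risk of a constant predictor.*

The implication (b)⇒(c) is the finite-state form of Theorem 3 of Subbaswamy et al. (2019). Their Theorem 4 asserts (c) whenever $s$ is identified and does not depend on $\mathbf m$, with the front-door graph as an example. That graph has $\mathbf E\neq\emptyset$, and Appendix B.5 gives explicit discrete and continuous counterexamples.

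## 5 EXAMPLES

The table applies Algorithm 1 to five diagrams. The last four are from Subbaswamy et al. (2019).

| Graph | Mutable | $\mathbf E$ | Guarantee |
|---|---|---|---|
| $M\to T\to C\to M'$, $T\to M'$ | $M,M'$ | $\emptyset$ | exactly minimax |
| $T\to C\leftarrow A$, $T\leftrightarrow A$ | $A$ | $\{A\}$ | factor $c_k$, optimal |
| $T\to C\leftarrow A$, $T\leftrightarrow A$ | $T$ | $\{T\}$ | factor $c_k$ |
| $M\to Z\to T$, $M\leftrightarrow T$ | $M$ | $\{M\}$ | factor $c_k$ |
| $X\to T\to Y$, $X\leftrightarrow T$ | $X$ | $\{X\}$ | `FAIL` |

With a binary drug in the second row, $\hat f$ is within a factor $1.35$ of minimax, however many states $T$, $C$ and the confounder have. In the last row $cl(\{T\})=\{X,T\}$. The original algorithm returns a stable predictor there, but by Theorem 2 neither it nor any alternative has a finite factor.

## 6 CONCLUSION

Identifiability of a single interventional distribution decides whether the minimax risk can be approximated from training data. When it can, a stable summary of that distribution attains the best factor that holds across diagrams.

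These are population results for finite state spaces. Particular diagrams admit smaller factors. For example, without bidirected edges every mechanism is identified, so the minimax predictor can be computed exactly. The optimal factor for each individual diagram and finite-sample guarantees remain open.

# Appendix

## A Identification

We use two known identities (Tian and Pearl, 2002; Tian, 2002).

1. If $\mathbf C'\subseteq\mathbf C$ contains its ancestors in $\mathcal G_{\mathbf C}$, then $Q[\mathbf C']=\sum_{\mathbf C\setminus\mathbf C'}Q[\mathbf C]$.
2. If $V_1,V_2,\dots$ is a topological order of $\mathbf C$ and $\mathbf D$ is a c-component of $\mathcal G_{\mathbf C}$, then
$$Q[\mathbf D]=\prod_{V_i\in\mathbf D}\frac{Q[\{V_1,\dots,V_i\}]}{Q[\{V_1,\dots,V_{i-1}\}]},$$
where each term is a marginal of $Q[\mathbf C]$ by the first identity.

Starting from $Q[\mathbf O]=P$, these compute $Q[\mathbf F]$ at each step of the construction of $cl(\mathbf D)$. The limit $\mathbf F=cl(\mathbf D)$ is connected by bidirected edges, and each of its vertices has a directed path to $\mathbf D$ inside $\mathbf F$.

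## B Proofs

### B.1 Centers

We prove Lemma 2 through three claims.

**Claim 1.** *Every feasible pair satisfies $\alpha\ge1$, $\beta>0$ and $1/\alpha+1/\beta\le4$.*

*Proof.* Let $Y$ be a uniform sign with center $v$. By symmetry assume $v\le0$. Taking $w=1$ and $z=0$ in (2) gives $\alpha\ge1$. Taking $w=\mathbf 1\{Y=1\}$ and $z=(\alpha-\beta)/(\alpha+\beta)$ gives $1/2\le2\alpha\beta/(\alpha+\beta)$. ∎

**Claim 2.** *If $\alpha>\beta>0$ and $1/(\alpha-\beta)+1/\beta=4$, the mean $m$ of $\nu$ is an $(\alpha,\beta)$-center.*

*Proof.* Put $z'=2m-z$, so that $Y-m=\frac12(Y-z)+\frac12(Y-z')$. By Cauchy–Schwarz,

$$(Y-m)^2\le(\alpha-\beta)(Y-z)^2+\beta(Y-z')^2.$$

Multiply by $w(Y)$, bound $w$ by $1$ in the last term, and use $\mathbb E(Y-z')^2=\mathbb E(Y-z)^2$. ∎

**Claim 3.** *If $\alpha\ge61/60$ and $1/\alpha+1/\beta=4$, then $(\alpha,\beta)$ is feasible.*

*Proof.* Write $a=1/\alpha\le1$ and $b=1/\beta=4-a\ge3$, and fix $\nu$. For each $(w,z)$, the numbers $v$ satisfying (2) form a closed interval containing $z$, which is bounded when $w=1$. By Helly's theorem on the line, it suffices to show that any two of these intervals meet.

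Suppose those of $(w_1,z_1)$ and $(w_2,z_2)$ are disjoint. Then some $v$ strictly between $z_1$ and $z_2$ lies in neither. Inequality (2) is invariant under invertible affine changes of coordinates. After relabeling, we may therefore assume $v=0$, $z_1=p$ and $z_2=-q$, with $0<p\le q$ and $p+q=1$.

We will find $r>0$ such that, for all $y\in\mathbb R$ and $w_1,w_2\in[0,1]$,

$$(rw_1+w_2)y^2\le r[\alpha w_1+\beta(1-w_1)](y-p)^2+[\alpha w_2+\beta(1-w_2)](y+q)^2.\tag{3}$$

Taking expectations in (3) then contradicts the failure of (2) for both pairs.

Both sides of (3) are affine in $(w_1,w_2)$, so it suffices to check the four corners. The corner $(0,0)$ is trivial. Since $y=q(y-p)+p(y+q)$, Cauchy–Schwarz gives the corners $(1,0)$ and $(0,1)$ provided that, respectively,

$$\text{(i)}\quad aq^2+brp^2\le1,\qquad\qquad\text{(ii)}\quad ap^2+bq^2/r\le1.$$

The corner $(1,1)$ is a quadratic inequality in $y$. Computing its discriminant with the identity $(r+1)(rp^2+q^2)=(q-rp)^2+r$ shows that it is equivalent to

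$$\text{(iii)}\quad(q-rp)^2\le(\alpha-1)r.$$

Take $r=\min\{q/p,\ (1-aq^2)/(bp^2)\}$, so that (i) holds. If $r=q/p$, then (iii) is trivial, and the left side of (ii) is $ap^2+bpq\le4pq\le1$.

Otherwise $r=(1-aq^2)/(bp^2)<q/p$. Now (ii) follows from

$$(1-ap^2)(1-aq^2)-b^2p^2q^2=(1-4pq)\big(1-a+(4-2a)pq\big)\ge0.$$

For (iii), put $d=q-p=1-2p$. Then

$$0<bp(q-rp)=d(aq-d)\le dp,\qquad r\ge\frac{1-q^2}{bp^2}\ge\frac3{2bp}.$$

Since $p(1-2p)^2\le2/27$ on $[0,1/2]$, we obtain

$$\frac{(q-rp)^2}{r}\le\frac{2pd^2}{3b}\le\frac4{243}<\frac1{60}\le\alpha-1.\qquad∎$$

**Proof of Lemma 2.** A center remains a center when projected onto the convex hull of the support of $\nu$. By compactness of that hull, the feasible set is closed. The mean is always a $(1,1)$-center, so $c_k\le k$.

For $k=1$, Claim 1 shows that $(1,1)$ is a minimizer. For $k\ge2$ the minimum is attained by compactness, and $\alpha_k\ge1$ forces $\beta_k\le1\le\alpha_k$.

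By Claim 1 and Cauchy–Schwarz, $4c_k\ge(1+\sqrt{k-1})^2$. For $k\ge11$ the stated pair attains this bound, and it is feasible by Claim 3 because $(1+\sqrt{10})/4>61/60$.

For $2\le k\le10$, Claim 1 gives $\alpha+(k-1)\beta\ge\alpha+(k-1)\alpha/(4\alpha-1)$. The right side is nondecreasing for $\alpha\ge1$, so it is at least $(k+2)/3$. The pair $(61/60,\,61/184)$ is feasible by Claim 3 and gives the upper bound. ∎

### B.2 Soundness and Completeness

**Proof of Theorem 1.** The factor $Q[\mathbf K]$ contains no mutable mechanism, and step 3 recovers it from any positive $P_\sigma$. So the estimator is stable.

Fix a predictor $f$ and an environment $\sigma$, and take $\sigma',\sigma^\circ$ from Lemma 1. Since $s$ involves only variables in $\mathbf A$, we have $R_\sigma(\hat f)=R_{\sigma'}(\hat f)$. For each $\mathbf x$ with $P_{\sigma^\circ}(\mathbf x)>0$, apply (2) with

$$\nu=s(\cdot\mid\mathbf x),\qquad v=\hat f(\mathbf x),\qquad z=f(\mathbf x),\qquad w(t)=\frac{P_{\sigma'}(t,\mathbf x)}{kP_{\sigma^\circ}(t,\mathbf x)}\in[0,1].$$

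Multiplying by $kP_{\sigma^\circ}(\mathbf x)$ and summing over $\mathbf x$ gives

$$R_{\sigma'}(\hat f)\le(\alpha_k-\beta_k)R_{\sigma'}(f)+k\beta_kR_{\sigma^\circ}(f)\le c_k\overline R(f).\tag{4}$$

Take the supremum over $\sigma$ and the infimum over $f$. ∎

**Proof of Theorem 2.** Let $\mathbf D$ be a component that causes failure. Put $\mathbf F=cl(\mathbf D)$, $\mathbf H=\mathbf F\setminus\mathbf D\neq\emptyset$ and $n=|\mathbf O|$. Structural equations and linear forms below are modulo 3.

*Graph structure.* If $T\in\mathbf D$, let $\rho=T$ and $\kappa=0$. Otherwise let $\rho$ be a child of $T$ in $\mathbf D$ and let $\kappa=1$.

Extend a bidirected spanning tree of $\mathbf D$ to one of $\mathbf F$, and root it at $\rho$. Let $\mathbf B_V$ be the vertices directly below $V$ in this tree, and let $\mathbf H_0$ be the vertices of $\mathbf H$ directly below a vertex of $\mathbf D$. Every vertex below a vertex of $\mathbf H$ lies in $\mathbf H$. Since $\mathbf D$ is a c-component of $\mathcal G_{\mathbf O\setminus\mathbf M}$, we have $\mathbf H_0\subseteq\mathbf M$.

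For each $W\in\mathbf H$, choose a directed edge $W\to\pi(W)$ inside $\mathbf F$, as Appendix A permits. Let $\mathbf H_1=\{W\in\mathbf H:\pi(W)\in\mathbf D\}$, which is nonempty by acyclicity.

*The two models.* For $V\in\mathbf F\setminus\{\rho\}$, place a hidden variable $U_V$ on the tree edge above $V$. Give $\rho$ a private noise variable $Z$. The variables $Z$ and $U_V$ for $V\in\mathbf H_0$ are *rare*: each equals $1$ or $2$ with probability $\eta/2$ apiece, and $0$ otherwise. The other $U_V$ are uniform. Write $U_\rho$ as shorthand for $Z+\kappa T$.

In model $\theta\in\{0,1\}$, the variables outside $\mathbf F$ are independent and uniform, and

$$V=U_V-\sum_{W\in\mathbf B_V}U_W+\sum_{W:\pi(W)=V}W\qquad(V\in\mathbf H),\tag{5}$$

$$V=U_V-\sum_{W\in\mathbf B_V\cap\mathbf D}U_W+\theta\Big(\sum_{W:\pi(W)=V}W-\sum_{W\in\mathbf B_V\cap\mathbf H}U_W\Big)\qquad(V\in\mathbf D).\tag{6}$$

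No vertex of $\mathbf D$ is mutable. Summing (6) therefore shows that, in every environment,

$$\ell_\theta(\mathbf O):=\sum_{V\in\mathbf D}V-\kappa T-\theta\sum_{W\in\mathbf H_1}W=Z-\theta\sum_{W\in\mathbf H_0}U_W.\tag{7}$$

The system (6) is triangular along the tree in $(U_V)_{V\in\mathbf D\setminus\{\rho\}}$. In training, and in the environment $\sigma$ used below, the variables outside $\mathbf D$ use neither $\mathbf D$ nor these hidden variables. So in both cases, given the variables outside $\mathbf D$ and the rare variables, $\mathbf D$ is uniform on the solutions of (7).

*The training distributions agree.* Summing (5) gives $\sum_{\mathbf H_1}W=\sum_{\mathbf H_0}U_W$. In training, (7) therefore reads $\sum_{\mathbf D}V=\kappa T+Z$ for both values of $\theta$. The variables outside $\mathbf D$ have the same equations in both models, so the two distributions coincide.

The map $(U_V)_{V\in\mathbf H}\mapsto\mathbf H$ in (5) is a composition of two triangular bijections, one along the tree and one along a topological order. Hence $\mathbf H$ has full support. So does the independent variable $Z$, and the common distribution is strictly positive.

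*Each model has an almost perfect predictor.* The coefficient of $T$ in $\ell_\theta$ is $1$ if $T\in\mathbf D$, and is $-1$ or $-2$ otherwise. It is nonzero modulo 3, so $\ell_\theta=0$ can be solved as $t=g_\theta(\mathbf x)$ with $g_\theta$ linear. By (7), in every environment $T=g_\theta(\mathbf X)$ unless a rare variable is nonzero. Hence $R^*\le4n\eta$ in both models.

*No predictor serves both.* Let $\sigma$ make all mutable variables independent and uniform. Condition on these, on $Z$, and on $U_V$ for $V\in\mathbf H\cap\mathbf M$. The remaining $U_V$ with $V\in\mathbf H$ are uniform, because $\mathbf H_0\subseteq\mathbf M$. By the same triangularity, (5) maps them bijectively to $\mathbf H\setminus\mathbf M$. So $\mathbf O\setminus\mathbf D$ is uniform and independent of the rare variables.

Given that all rare variables vanish, $\mathbf O$ is thus uniform on $\{\ell_\theta=0\}$. Equivalently, $\mathbf X$ is uniform and $T=g_\theta(\mathbf X)$.

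The forms $\ell_0$ and $\ell_1$ have the same nonzero coefficients on $\mathbf D$ and differ on $\mathbf H_1$, so they are not proportional. Hence $g_0\neq g_1$ on two thirds of all $\mathbf x$. At those points, viewing the values as real numbers, $(g_0-f)^2+(g_1-f)^2\ge1/2$. The risks $R_\sigma(f)$ in the two models therefore sum to at least $(1-n\eta)/3$. Choosing $\eta$ with $4n\eta\le\varepsilon$ and $n\eta\le1/7$ completes the proof. ∎

### B.3 Optimality

**Regularization.** The remaining constructions use mechanisms with zeros, and they let distinct states of $T$ share a numerical value. To obtain models as defined in Section 3.1, mix each mechanism with weight $\eta$ of the uniform law, and move the values of $T$ by at most $\eta$ so that they are distinct.

Clipping predictors to a fixed interval containing all values of $T$ cannot increase their risk. For such predictors, regularization changes $R_\sigma(f)$ by $O(\eta)$, uniformly in $\sigma$ and $f$. Also, $s(\cdot\mid\mathbf x)$ converges as $\eta\to0$ wherever the original $\sum_tQ[\mathbf K]$ is positive. Since $P_\sigma\le Q[\mathbf K]$, this includes every $\mathbf x$ that occurs in an environment of the original construction. So the strict risk inequalities below persist for small $\eta$.

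**A family of models for diagram (1).** Take a finitely supported pair $(I,Y)$, with $I$ an index and $Y$ real, and a function $w(I,Y)\in[0,1]$. Let $J$ be uniform on $\{1,\dots,k\}$ and independent of $(I,Y)$. Let $U=J$ with probability $w(I,Y)$, and otherwise let $U$ be uniform on the other $k-1$ values.

Make $U$ the hidden parent of $T$ and $A$. The state of $T$ is $(I,Y,J)$, drawn from its conditional law given $U$, and its value is $Y$. Set $C=I$ if $A=J$, and $C=(I,Y,J)$ otherwise. In training, $A$ is uniform and independent of $U$. The training distribution does not depend on $w$, before or after regularization.

Given numbers $z_i$, consider predicting $z_I$ when $C=I$ and $Y$ otherwise. The loss is $\mathbf 1\{A=J\}(Y-z_I)^2$. Given $U$ and $A$, its expectation is $\mathbb E[w(Y-z_I)^2]$ if $A=U$, and $\mathbb E[(1-w)(Y-z_I)^2]/(k-1)$ if $A\ne U$. Therefore

$$R^*\le\max\Big\{\mathbb E[w(Y-z_I)^2],\ \frac{\mathbb E[(1-w)(Y-z_I)^2]}{k-1}\Big\}.\tag{8}$$

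In the environment $A=U$, restricting to the event $U=J$ shows that every predictor $f(a,c)$ satisfies

$$\overline R(f)\ge\frac1k\sum_{a=1}^k\mathbb E\big[w\,(Y-f(a,I))^2\big].\tag{9}$$

**Proof of Theorem 3.** We use the minimax theorem in the following form. If finitely many continuous convex functions on a compact convex set have a positive maximum at every point, then some convex combination of them is positive on the whole set.

Assume $c>0$, and let $L$ be the segment $\{(\alpha,\beta):\alpha,\beta\ge0,\ \alpha+(k-1)\beta=c\}$. No point of $L$ is feasible. A *test* is a law $\nu$ together with a finite list of pairs $(w_j,z_j)$. Writing $\operatorname{avg}_j$ for the average over the list, define

$$B=\min_v\operatorname{avg}_j\mathbb E[w_j(Y-v)^2],$$

$$S=\operatorname{avg}_j\mathbb E[w_j(Y-z_j)^2],\qquad S'=\operatorname{avg}_j\mathbb E[(1-w_j)(Y-z_j)^2].$$

Fix $(\alpha,\beta)\in L$ and a law $\nu$ with no center. By compactness, there are finitely many pairs $(w_j,z_j)$ such that each $v$ in the convex hull of the support violates (2) for one of them. By the minimax theorem, one convex combination of these inequalities is violated on the whole hull. Its weights may be taken rational, and then equal by repeating pairs. The minimum defining $B$ is attained in the hull, so we obtain a test with $B>\alpha S+\beta S'$.

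This inequality is open in $(\alpha,\beta)$, so finitely many tests $g$ cover $L$. Repeat their lists so that they have a common length $n$. By the minimax theorem again, there is a probability vector $\lambda$ over these tests whose averages satisfy $\bar B>\alpha\bar S+\beta\bar S'$ on all of $L$. The two endpoints of $L$ give

$$\bar B>c\,\max\{\bar S,\ \bar S'/(k-1)\}.\tag{10}$$

Let $I=(g,j)$, where $g\sim\lambda$ and $j$ is independently uniform on $\mathbb Z_n$, and let $Y\sim\nu_g$ given $I$. For each $l\in\mathbb Z_n$, build the model above with $w(I,Y)=w_{g,j+l}(Y)$. These $n$ models share a training distribution.

Taking $z_I=z_{g,j+l}$ in (8) gives $R^*\le\max\{\bar S,\bar S'/(k-1)\}$ in each of them. Now fix $f$ and average (9) over $l$. For fixed $a$ and $(g,j)$, the number $f(a,(g,j))$ does not depend on $l$, while $j+l$ runs through the whole list. The average of $\overline R(f)$ is therefore at least $\bar B$. By (10), $\overline R(f)>cR^*$ in some model, with a margin that does not depend on $f$. Regularization completes the proof. ∎

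**Proof of Theorem 4.** Take $\alpha-\beta=(1+\sqrt k)/4$ and $\beta=(\alpha-\beta)/\sqrt k$. By Claim 2, $f_s(\mathbf x)$ is an $(\alpha,\beta)$-center of $s(\cdot\mid\mathbf x)$. The argument for (4) gives the factor $\alpha+(k-1)\beta=(1+\sqrt k)^2/4$.

Sharpness is trivial for $k=1$. For $k\ge2$, use the family above with $I$ constant, $Y$ Bernoulli with mean $p=(1-1/\sqrt k)/2$, and $w=Y$. With $z=2p$, both terms in (8) equal $p/k$. We have $f_s(a,I)=p$ for every $a$, so (9) gives $\overline R(f_s)\ge p(1-p)^2$. The ratio is at least $k(1-p)^2=(1+\sqrt k)^2/4$, and the regularized models approach this value. ∎

### B.4 Relationship with Graph Pruning

**Proof of Theorem 5.** Suppose $\mathbf E=\emptyset$. Theorem 4 gives (c). For (b), apply Lemma 1 to the training environment, noting that $\sigma'=\sigma^\circ$. Since $s$ involves only $\mathbf A$, claims 1 and 3 of that lemma give (b) with $\mathbf W=\mathbf A\setminus\{T\}$.

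Now suppose $\mathbf E\ne\emptyset$. We construct an environment $\sigma$ in which $R_\sigma(f_s)$ is at least $88/81>1.08$ times the worst-case risk of a constant. After regularization this refutes (c). Using $\sigma$ as the training environment also refutes (b), because a conditional mean never has larger risk than a constant.

*Case 1: $T\in\mathbf M$.* Give $T$ the values $0,1,3$, and let all other variables be independent coins. Then $s$ is uniform and $f_s=4/3$, which has risk $25/9$ in the environment $T=3$. The constant $3/2$ has worst-case risk $9/4$, and the ratio is $100/81$.

*Case 2: $T\notin\mathbf M$.* Here $T\in\mathbf K$. Choose $M\in\mathbf E$ and a directed path from $M$ that first meets $\mathbf K$ at its endpoint $D$. Let $N$ be the vertex before $D$ on this path. Let $C\in\mathbf K$ satisfy $M\leftrightarrow C$ if there is such a vertex. Otherwise $T\to M$, and we put $C=T$. The vertices $C,D,T$ need not be distinct.

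The bidirected edges within $\mathbf K$, together with the edges from $T$ to its children in $\mathbf K$, connect $\mathbf K$. Choose a spanning tree of these edges. Each tree edge carries an independent uniform vector in $\{\pm1\}^3$. The edge between $C$ and $M$ carries an independent uniform index $L\in\{1,2,3\}$. On a bidirected edge, the carried quantity is a hidden variable. On an edge out of $T$, it is drawn by the mechanism of $T$ and recorded in its state.

Let $\phi(L)\in\{\pm1\}^3$ have $-1$ in coordinate $L$ only. For $V\in\mathbf K$, let $\omega_V$ be the coordinatewise product of the vectors on the tree edges at $V$, multiplied by $\phi(L)$ if $V=C$. Rooting the tree at $T$ shows that the $\omega_V$ with $V\ne T$ are independent, uniform, and independent of $L$. Each edge vector occurs in exactly two products, so

$$\omega_T=\phi(L)\prod_{V\in\mathbf K\setminus\{T\}}\omega_V.\tag{11}$$

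Define the mechanisms, including those of $\sigma$, as follows.

- $M=L$, and each later vertex of the path, up to $N$, copies its predecessor.
- Each $V\in\mathbf K\setminus\{T,D\}$ equals $\omega_V$.
- If $D=T$, the value of $T$ is the coordinate $\omega_T(N)$. Put $\gamma=1$.
- If $D\ne T$, then $D=\omega_D(N)$, and the value of $T$ is $\omega_T(J)$ for a private uniform index $J$. Put $\gamma=1/3$.
- All other variables are independent coins.

The sign $\Pi=\prod_{V\in\mathbf K\setminus\{T\}}\omega_V(N)$ is a function of $\mathbf X$. Under $Q[\mathbf K]$, the variable $N$ is held fixed and $L$ is independent of $\mathbf K\setminus\{T\}$. So coordinate $N$ of $\phi(L)$ has conditional mean $1/3$. If $D\neq T$, every other coordinate of (11) contains an unobserved uniform coordinate of $\omega_D$ and has conditional mean zero. Hence $f_s=\gamma\Pi/3$.

Under $\sigma$ we have $N=L$, so $\omega_T(N)=-\Pi$. If $D\ne T$, the other coordinates of $\omega_T$ remain uncorrelated with $\Pi$. Thus $\mathbb E_\sigma[T\Pi]=-\gamma$, and

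$$R_\sigma(f_s)=1+\frac{2\gamma^2}{3}+\frac{\gamma^2}{9}\ge\frac{88}{81}.$$

The constant $0$ has risk $1$ in every environment. ∎

### B.5 Front-door Graph

In the graph $M\to Z\to T$, $M\leftrightarrow T$ with $M$ mutable, $s(t\mid m,z)=\sum_{m'}P(t\mid m',z)P(m')$. This is identified and does not depend on $m$, so the hypothesis of Theorem 4 of Subbaswamy et al. (2019) holds.

Let the confounder $U$ be uniform on four values and let $Z=M$. Set $T=-1$ if $Z=U$, and $T=1$ otherwise. Then $f_s\equiv1/2$, which has risk $9/4$ in the environment $M=U$. The constant $0$ has risk $1$ in every environment. So $f_s$ is not minimax, and it meets the bound of our Theorem 4 with $k=4$. The gap survives regularization.

The same failure occurs with continuous variables. Let $U$ be uniform on $[0,1]$, $Z=M$ and $T=h(Z-U)$. Here $h$ is continuous with period $1$ and satisfies $|h|\le1$, $h(0)=-1$ and $\int_0^1h=1/2$. Add independent centered Gaussian noise of variance $\tau^2$ to the equations for $M$, $Z$ and $T$. Again $f_s\equiv1/2$. As $\tau\to0$, its risk in the environment $M=U+\text{noise}$ tends to $9/4$, while the constant $0$ has worst-case risk at most $1+\tau^2$.
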